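# Structural Discovery with Scattered Prior Information: Sharp Sample Sizes for $\ell_1$-Penalized Least Squares in Sparse, Well-Conditioned SVAR Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A structural vector autoregression with an acyclic contemporaneous graph is often fitted by $\ell_1$-penalized least squares, with some coefficients set to zero a priori. This paper determines how many observations the global minimizers need to recover the support exactly. The models considered have $p$ variables, a spectrum bounded above and below, nonzero coefficients bounded away from zero, sub-Gaussian errors whose variances do not decrease along edges, and incoherent regressors. Without prior information, the worst-case sample size is of order $p^2\log p$. A partial ordering into a fixed number of tiers changes only the constant. If instead each non-edge is revealed independently with a fixed probability $\alpha\in(0,1/2]$, the order falls to $\alpha^{-2}\log^3p$ for large $p$, however small $\alpha$ is. The proof rests on an entropy bound for those Cholesky factors of a sparse, well-conditioned precision matrix whose pivots are close to the true ones.

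*Keywords:* Structural Equation Models, Prior Information, Support Recovery, Metric Entropy

## 1 Introduction

A structural vector autoregression (SVAR) describes a set of time series through lagged effects and through same-period effects, which are often assumed to form a directed acyclic graph (DAG). A widely used estimator minimizes the residual sum of squares plus an $\ell_1$ penalty over acyclic coefficient matrices (Zheng et al., 2018; Pamfil et al., 2020). Lin, Lei and Michailidis (2023) propose this estimator for large systems, with some contemporaneous coefficients known to be zero.

Their prior information comes in two forms. In their applications, the variables are arranged in groups of known precedence. In their simulations, 10%, 20% or 50% of the zero entries are disclosed, and they observe that such zeros can also help to find true edges. Their theory concerns the convergence of an algorithm. It leaves open whether the optimization problem has the right solution in high dimensions, and how much the prior information contributes.

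We answer both questions for sparse, well-conditioned models with variances that do not decrease along edges. The two forms of information turn out to have very different values.

### 1.1 Related work

**Least-squares estimation of DAGs.** Gaussian DAGs are identifiable when the error variances are equal (Peters and Bühlmann, 2014) or weakly increasing (Park, 2020). In both cases the true graph minimizes the population least-squares loss (Loh and Bühlmann, 2014; Chang and Kim, 2025). The finite-sample results of van de Geer and Bühlmann (2013), Aragam et al. (2019) and Chang et al. (2024) for identifying the true graph assume a relative gap between the loss of a wrong ordering and that of a correct one. For the models below, that gap is $O(1/p)$, since exchanging two adjacent nodes changes only two of $p$ bounded terms. We assume no gap.

**Sequential estimation of DAGs.** Other methods build an ordering node by node from conditional variances (Ghoshal and Honorio, 2018; Chen et al., 2019; Gao et al., 2022; Shin et al., 2026). For independent Gaussian data with equal variances, and with degree, conditioning and signal strength fixed, order $\log p$ observations suffice. Our lower bounds therefore concern the penalized least-squares estimator and are not minimax bounds.

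**Prior information.** A known total ordering reduces the problem to separate regressions (Shojaie and Michailidis, 2010). Rahman et al. (2019) and Shojaie and Chen (2024) develop methods for partial orderings. We know of no earlier result on how randomly disclosed zeros affect the sample size of acyclicity-constrained least squares.

**Contribution.** Under assumptions (A1)–(A4) below, and for large $p$, we prove matching upper and lower bounds on the worst-case sample size for exact recovery by global minimizers.

| Prior information | Order of the sample size |
|---|---|
| None | $p^2\log p$ |
| Tiers, the largest of size $w$ (above a constant) | $w^2\log p$ |
| Each non-edge revealed independently with fixed probability $\alpha\in(0,1/2]$ | $\alpha^{-2}\log^3p$ |

The last line is the main result. One might expect a percolation threshold, below which a long stretch of reversed edges can be routed around the known zeros. There is none: the orderings with nearly optimal loss are too few.

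Section 2 states the problem. Section 3 gives the results and the main argument. The lemmas and the remaining proofs are in Appendices A–D.

## 2 Problem Statement

We observe $X_{1-d},\dots,X_n\in\mathbb R^p$, with $p\ge3$, from the stable, stationary process
$$X_t=AX_t+B_1X_{t-1}+\dots+B_dX_{t-d}+\epsilon_t. \tag{1}$$
Node $j$ is a parent of $i$ if $A_{ij}\neq0$. Let $Y_t$ stack $X_t,\dots,X_{t-d}$, and let $\Gamma=\operatorname{Cov}(Y_t)$. Write $B=[B_1,\dots,B_d]$ and $\Theta=[A,B]$. Row $i$ of $\Theta$ is $\theta_i$, and its support is $S_i$. Fix $M\ge1$ and $\beta,\chi\in(0,1)$.

**Stability and signal strength.**

- **(A1)** For every $m$, the covariance matrix of $(X_1,\dots,X_m)$ has its eigenvalues in $[1/M,M]$. The $\epsilon_{t,i}$ are independent and centered, with variances $\sigma_i^2$ and sub-Gaussian norms at most $M$.
- **(A2)** Every nonzero entry of $\Theta$ has absolute value at least $\beta$.

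The eigenvalue condition is the usual two-sided bound on the spectral density (Basu and Michailidis, 2015).

**Identifiability of the structure.**

- **(A3)** $A$ is acyclic, and $\sigma_j\le\sigma_i$ whenever $j$ is a parent of $i$.
- **(A4)** $\|\Gamma_{S_iS_i}^{-1}\Gamma_{S_ij}\|_1\le1-\chi$ for every $i$ and every coordinate $j\notin S_i\cup\{i\}$.

Condition (A3) covers equal and weakly increasing variances. Condition (A4) is mutual incoherence (Wainwright, 2009), and is needed only for the $\ell_1$ penalty. Faithfulness is not assumed.

The assumptions give $\sigma_i^2\in[1/M,M]$ and $\|[I-A,-B]\|\le M$ in operator norm. Hence every row and column of $\Theta$ has at most $M^2/\beta^2$ nonzero entries. The letters $c,C$ denote positive constants that depend only on $(M,\beta,\chi,d)$ and may change from line to line.

**Prior information.** Let $\mathcal Z=\{(i,j):i\ne j,\ A_{ij}=0\}$ be the set of non-edges. The prior information is a set $\mathcal F\subseteq\mathcal Z$, of one of two kinds.

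- *Scattered design.* Each element of $\mathcal Z$ belongs to $\mathcal F$ with probability $\alpha\in(0,1]$, independently of the others and of the data.
- *Tiered design.* The nodes are partitioned into ordered tiers, and $\mathcal F$ consists of the pairs $(i,j)$ with $j$ in a later tier than $i$. The largest tier has size $w$. A single tier, with $w=p$, means no information.

**The estimator.** With $\|\cdot\|_1$ the entrywise $\ell_1$ norm and $\|\cdot\|_0$ the number of nonzero entries, consider
$$\min_{\Theta'=[A',B']}\ \frac1n\sum_{t=1}^n\|X_t-\Theta'Y_t\|^2+\mu_A\|A'\|_q+\mu_B\|B'\|_q
\quad\text{subject to } A'\text{ acyclic},\ A'_{\mathcal F}=0. \tag{2}$$
For $q=1$ this is the program of Lin, Lei and Michailidis (2023), up to a rescaling of the tuning parameters.

## 3 Recovery Guarantees

### 3.1 Main results

**Theorem 1.** *Assume (A1)–(A3). Let $q=0$, or let $q=1$ and assume (A4). There are constants $\kappa,c_1,C_1$ for which the following holds. Put*
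$$R=\frac{\log p}{\alpha}+\alpha^{-\kappa}\ \ \text{in the scattered design},\qquad R=w\ \ \text{in the tiered design}.$$
*If $\mu_A=\mu_B=\mu$ and*
$$C_1\sqrt{\log p/n}\le\mu\le c_1/R,$$
*then with probability at least $1-C/p$, every global minimizer of (2) has the same support as $\Theta$. Such a $\mu$ exists once $n\ge CR^2\log p$.*

**Theorem 2.** *Let $q=1$. Put $R_0=\alpha^{-1}\log p$ in the scattered design with $p^{-1/3}\le\alpha\le1/2$, and $R_0=w$ in the tiered design. There are $\beta_0,c,C>0$, depending only on $d$, for which the following holds. If $p\ge C$ and*
$$C\log p\le n\le cR_0^2\log p,$$
*then there is a Gaussian model with unit error variances, satisfying (A1)–(A4) with $M=2$, $\beta=\beta_0$ and $\chi=1/2$, on which recovery fails. That is, with probability at least $1-C/p$, no choice of $\mu_A,\mu_B\ge0$ gives (2) a global minimizer with the support of $\Theta$.*

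Let $n^*$ be the smallest sample size from which on, for every model satisfying (A1)–(A4), some tuning makes (2) with $q=1$ recover the support with probability at least $1/2$. The two theorems determine its order.

**Corollary 1.** *Let $M\ge2$, $\beta\le\beta_0$, $\chi\le1/2$ and $p\ge C$. In the tiered design with $w\ge C$, we have $n^*\asymp w^2\log p$. In the scattered design with $(\log p)^{-1/\kappa}\le\alpha\le1/2$, we have $n^*\asymp\alpha^{-2}\log^3p$. The implied constants do not depend on $p$, $w$ or $\alpha$.*

*Remark 1.* The placement of the known zeros matters more than their number. Ten equal tiers exclude 45% of the entries of $A$, yet the sample size remains of order $p^2\log p$. A scattered 1% makes it polylogarithmic.

### 3.2 Margin analysis

A *feasible graph* $G=(G_1,\dots,G_p)$ lists the row supports of a feasible matrix in (2). Let $\rho_i(G_i)$ be the residual variance of the linear projection of $X_{t,i}$ on the coordinates $G_i$ of $Y_t$. Define
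$$\mathcal E(G)=\sum_i\big(\rho_i(G_i)-\sigma_i^2\big),\qquad k(G)=\#\{i:S_i\not\subseteq G_i\}.$$
A row that omits a true edge can gain order $\mu$ from the penalty and the noise. We therefore need the excess loss $\mathcal E(G)$ to grow in proportion to $k(G)$.

**Proposition 1.** *Assume (A1)–(A3). With probability at least $1-1/p$ over $\mathcal F$, every feasible graph satisfies $\mathcal E(G)\ge c\,k(G)/R$.*

The proof works with orderings. Let $\Sigma$ be the covariance matrix of the reduced-form error $(I-A)^{-1}\epsilon_t$, and let $\Omega=\Sigma^{-1}$. Since $\Omega$ is a principal submatrix of $\Gamma^{-1}$, its eigenvalues lie in $[1/M,M]$. Only second moments matter here, so let $U\sim N(0,\Sigma)$.

For an ordering $\pi$ of the nodes, let $P_i$ be the set of predecessors of $i$, and define
$$\omega_i=\operatorname{Var}(U_i\mid U_{P_i}),\qquad \xi_i=\frac{U_i-\mathbb E[U_i\mid U_{P_i}]}{\sqrt{\omega_i}}=v_i^\top U,\qquad x_i=\log\frac{\omega_i}{\sigma_i^2}.$$
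The matrix $V$ with rows $v_i^\top$ is the Cholesky factor of $\Omega$ for this ordering. It satisfies $V^\top V=\Omega$ and $\|v_i\|^2\le M$. Also $\omega_i\in[1/M,M]$ and $\prod_i\omega_i=\det\Sigma=\prod_i\sigma_i^2$, so $\sum_ix_i=0$. Primes refer to a second ordering $\pi'$. Stars refer to a topological ordering of $A$, for which $V^*=\operatorname{diag}(\sigma_i^{-1})(I-A)$.

A node is *misplaced* if it precedes one of its parents. Let $k(\pi)$ be the number of misplaced nodes, and let $E(\pi)=\sum_ix_i^2$. The dangerous orderings have $E(\pi)\ll k(\pi)$. The next result shows that, up to a small error, there are few of them.

**Proposition 2.** *Assume (A1)–(A3). There are constants $\delta_0>0$ and $\kappa\ge1$ for which the following holds. Let $0<\delta\le\delta_0$, $k\ge1$ and $0\le E\le\delta^\kappa k$. Then there is a set $\mathcal N$ of orderings with*
$$\log|\mathcal N|\le\delta k+CE\log p$$
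*such that every $\pi$ with $k(\pi)\le k$ and $E(\pi)\le E$ has some $\pi'\in\mathcal N$ with $\|V-V'\|_F^2\le C\delta k$.*

The arbitrarily small coefficient of $k$ is essential. A given ordering escapes the known zeros with probability at most $e^{-c\alpha k}$, so even a count of $e^{Ck}$ would be useless for small $\alpha$.

To prove Proposition 2, we let a decoder rebuild $\pi$ by placing nodes whose conditional variance has fallen to about $\sigma_i^2$, as in the algorithm of Chen et al. (2019). An encoder who knows $\pi$ supplies help when this rule goes wrong. Describing an object by the mistakes of a predictor is an idea from sample compression (Floyd and Warmuth, 1995). The difficulty here is that small ordering errors propagate. Two log-determinant identities show that they only add up, and that rare corrections suffice to control them. The proof is in Appendix B.

*Proof of Proposition 1.* We first show that, with the stated probability,
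$$E(\pi)+\|V_{\mathcal F}\|_F^2\ge c\,k(\pi)/R \tag{3}$$
for all orderings in the scattered design, and for all orderings that respect the tiers in the tiered design. Here $V_{\mathcal F}$ keeps the entries of $V$ indexed by $\mathcal F$.

In the tiered design, take the last misplaced node of any tier that has one. Its last parent in $\pi$ lies later in the same tier, and so is not misplaced. By Lemma 2(c), that parent $j$ has $x_j<-c_0$. Hence $E(\pi)\ge c_0^2k(\pi)/w$. With a single tier, the same argument shows that $E(\pi)\ge c_0^2$ whenever $k(\pi)\ge1$.

In the scattered design, this last bound proves (3) for $k(\pi)\le k_0:=C'\alpha^{-1}\log p$, where $C'$ is a large constant. Put $\delta=c'\alpha$ with $c'$ small, and then $R'=C''R$ with $C''$ large. For each integer $k\in(k_0,p]$, Proposition 2 applies with $E=k/R'$. It gives a set $\mathcal N_k$ of size at most $e^{2\delta k}$.

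By Lemma 1, $\|V_{\mathcal Z}\|_F^2\ge c_2k(\pi)$ for a constant $c_2$. To approximate orderings with $k(\pi)=k$, we thus need only those $\pi'\in\mathcal N_k$ with $\|V'_{\mathcal Z}\|_F^2\ge c_2k/4$. For each of them, $\|V'_{\mathcal F}\|_F^2$ is a sum of independent variables in $[0,M]$, with mean at least $\alpha c_2k/4$. Chernoff's bound gives
$$\mathbb P\big(\|V'_{\mathcal F}\|_F^2<\alpha c_2k/8\big)\le e^{-\alpha c_2k/(32M)}.$$
For small $c'$ and large $C'$, these probabilities sum to at most $1/p$ over all $k$ and $\pi'$. Outside these events, an ordering with $k(\pi)=k>k_0$ has either $E(\pi)>k/R'$ or
$$\|V_{\mathcal F}\|_F\ge\sqrt{\alpha c_2k/8}-\sqrt{C\delta k}\ge c\sqrt{\alpha k}.$$
Since $\alpha\ge1/R$, this proves (3).

Now let $G$ be feasible. Let $\pi$ be a topological ordering of $G$ that respects the tiers, if there are any. Let $\theta_i^\pi$ be the coefficient vector of the projection of $X_{t,i}$ on its predecessors and all lags. This projection has residual variance $\omega_i$ and contemporaneous coefficients $-\sqrt{\omega_i}\,v_{ij}$ for $j\ne i$. Let $\theta_i^G$ be the coefficient vector of the projection on $G_i$. With $\|z\|_\Gamma^2=z^\top\Gamma z$,
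$$\Delta_i:=\rho_i(G_i)-\omega_i=\|\theta_i^G-\theta_i^\pi\|_\Gamma^2\ge M^{-2}\sum_{j:(i,j)\in\mathcal F}v_{ij}^2.$$
Lemma 3 gives $\mathcal E(G)\ge c\sum_i(x_i^2+\Delta_i)$. By (3), it follows that $\mathcal E(G)\ge c\,k(\pi)/R$.

It remains to count the nodes with $S_i\not\subseteq G_i$ that are not misplaced. For such a node, $\|\theta_i-\theta_i^\pi\|_\Gamma^2=\sigma_i^2-\omega_i\le M|x_i|$. Therefore
$$\beta^2/M\le\|\theta_i^G-\theta_i\|_\Gamma^2\le2\Delta_i+2M|x_i|,$$
and so $x_i^2+\Delta_i\ge c$. There are thus at most $C\mathcal E(G)$ such nodes. ∎

*Proof of Theorem 1.* Let $f_i$ be the contribution of row $i$ to the objective in (2). Let $f_i^\circ$ be its minimum over vectors supported in $S_i$. For a global minimizer $\widehat\Theta$ with graph $G$, put
$$\Lambda_i=f_i(\hat\theta_i)-f_i^\circ-\big(\rho_i(G_i)-\sigma_i^2\big). \tag{4}$$
Every matrix supported within the support of $\Theta$ is feasible, so $\mathcal E(G)+\sum_i\Lambda_i\le0$. On the events of Proposition 1 and Lemma 5, this gives
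$$0\ge(c/R-C\mu)\,k(G)+\sum_{i:\,G_i\supsetneq S_i}\Lambda_i,$$
and each term of the last sum is positive. If $c_1$ is small, then $k(G)=0$ and the sum is empty. ∎

## 4 Conclusion

Under (A1)–(A4), any fixed fraction of randomly revealed non-edges reduces the worst-case sample size of $\ell_1$-penalized least squares from polynomial to polylogarithmic in $p$. A fixed number of tiers does not.

The results concern global minimizers, and we do not show that an efficient algorithm finds them. They require (A3) on the scale at which the data are fitted, and standardization can destroy that condition. The exponent $\kappa$ from our proof is large, so the bounds describe growth in $p$ and are not numerical guidance for moderate dimensions. The exact dependence on $\alpha$ when $\alpha$ is polynomially small in $p$ remains open.

## Appendix A. Auxiliary Results on Orderings

Appendices A and B assume (A1)–(A3). For random variables, $\|\cdot\|$ is the $L^2$ norm. We write $\Pi_L$ for the projection on the span of $\{U_j:j\in L\}$.

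**Lemma 1.** *Let $\pi,\pi'$ be orderings, and let $h_i$ be the restriction of $v_i$ to the nodes after $i$ in $\pi'$. Then*
$$\|V-V'\|_F^2\le4M^2\sum_i\|h_i\|^2.$$
*In particular, $\|V-V^*\|_F^2\le Ck(\pi)$ and $\|V_{\mathcal Z}\|_F^2\ge c\,k(\pi)$.*

*Proof.* Put $\bar\xi_i=(v_i-h_i)^\top U$. As $h_i$ is supported on $P_i$, we have $\|\bar\xi_i\|^2=1+h_i^\top\Sigma h_i$. Also, $\bar\xi_i$ is $U_i/\sqrt{\omega_i}$ plus a combination of $\pi'$-predecessors of $i$. Hence $\mathbb E\bar\xi_i\xi_i'=\sqrt{\omega_i'/\omega_i}$. These numbers have product one, so their sum is at least $p$. Therefore
$$\sum_i\|\bar\xi_i-\xi_i'\|^2\le\sum_ih_i^\top\Sigma h_i=\sum_i\|\bar\xi_i-\xi_i\|^2.$$
The triangle inequality and the eigenvalue bounds give the first claim.

Apply it with a topological ordering first and $\pi$ second. Then only misplaced nodes have $h_i\ne0$, which gives the second claim. Now apply it with $\pi$ first and a topological ordering second. Then the $h_i$ are supported on non-edges. Each misplaced row of $V-V^*$ has an entry of size at least $\beta/\sqrt M$, which gives the third claim. ∎

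**Lemma 2.** *There is a constant $0<c_0\le\beta^2/(2M^2)$ such that, for every ordering:*

*(a) If $i$ is not misplaced, then $x_i\le0$, $\|\xi_i-\xi_i^*\|^2\le|x_i|$ and $\|v_i-v_i^*\|^2\le M|x_i|$.*

*(b) If $i$ is misplaced and $\|\Pi_{P_i}\xi_i^*\|\le c_0$, then $x_i>c_0$.*

*(c) If $i$ is misplaced and $j$ is its last parent in $\pi$, then $|\mathbb E\xi_j\xi_i^*|\ge\beta/M$. Moreover, $j$ is misplaced or $x_j<-c_0$.*

*Proof.* Write $U_i=\sigma_i\xi_i^*+\phi$, where $\phi=\sum_jA_{ij}U_j$ is uncorrelated with $\xi_i^*$. Let $\Pi=\Pi_{P_i}$.

(a) Here $\sqrt{\omega_i}\,\xi_i=\sigma_i(1-\Pi)\xi_i^*$. So $\mathbb E\xi_i\xi_i^*=e^{x_i/2}\le1$, and $\|\xi_i-\xi_i^*\|^2=2-2e^{x_i/2}\le|x_i|$.

(b) The variable $(1-\Pi)\phi$ has a coefficient of size at least $\beta$ on a parent outside $P_i$. Thus
$$\omega_i=\sigma_i^2\big(1-\|\Pi\xi_i^*\|^2\big)+\|(1-\Pi)\phi\|^2-2\sigma_i\mathbb E[\phi\,\Pi\xi_i^*]\ge\sigma_i^2+\beta^2/M-Cc_0.$$
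This gives $x_i>c_0$ when $c_0$ is small.

(c) Node $i$ and its other parents precede $j$. So $\sigma_i\xi_i^*+A_{ij}U_j$ is uncorrelated with $\xi_j$, and $|\mathbb E\xi_j\xi_i^*|=|A_{ij}|\sqrt{\omega_j}/\sigma_i\ge\beta/M$. Since $\xi_j^*$ is uncorrelated with $\xi_i^*$, we get $\|\xi_j-\xi_j^*\|\ge\beta/M$. If $j$ is not misplaced, (a) gives $x_j\le-\beta^2/M^2$. ∎

The next lemma is a quantitative form of the majorization argument of Chang and Kim (2025).

**Lemma 3.** *Every ordering satisfies $\sum_i(\omega_i-\sigma_i^2)\ge cE(\pi)$.*

*Proof.* By (A3), the set $L=\{i:\sigma_i^2\le t\}$ contains the parents of its members. Hence
$$\prod_{i\in L}\omega_i\le\prod_{i\in L}\operatorname{Var}(U_i\mid U_{P_i\cap L})=\det\Sigma_{LL}=\prod_{i\in L}\sigma_i^2.$$
So $\sum_{i:\sigma_i^2>t}x_i\ge0$. Integrating over $t>0$ gives $\sum_i\sigma_i^2x_i\ge0$. The $x_i$ are bounded, so $\omega_i-\sigma_i^2\ge\sigma_i^2x_i+cx_i^2$, and the claim follows. ∎

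Join $i$ and $j$ when $\Omega_{ij}\ne0$. Since $\Omega=V^{*\top}V^*$, this graph has bounded degree. The following decay estimate is of a classical type (Demko et al., 1984).

**Lemma 4.** *There is a constant $\kappa_0\ge1$ with the following property. For each $\tau\in(0,1/2]$, there is a radius whose balls $N_i(\tau)$ in this graph have at most $\tau^{-\kappa_0}$ nodes, and such that for every ordering the part of $v_i$ outside $N_i(\tau)$ has norm at most $\tau$.*

*Proof.* Let $J=P_i\cup\{i\}$. On $J$,
$$v_i=\sqrt{\omega_i}\,(\Sigma_{JJ})^{-1}e_i=\sqrt{\omega_i}\,\big(\Omega_{JJ}-\Omega_{JJ^c}(\Omega_{J^cJ^c})^{-1}\Omega_{J^cJ}\big)e_i.$$
Expand $(\Omega_{J^cJ^c})^{-1}=M^{-1}\sum_{m\ge0}(I-\Omega_{J^cJ^c}/M)^m$. Term $m$ contributes a vector of norm at most $C(1-M^{-2})^m$, supported within distance $m+2$ of $i$. A radius $C\log(1/\tau)$ therefore suffices. ∎

## Appendix B. Proof of Proposition 2

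Throughout, $\delta$ is sufficiently small, and constants do not depend on it. Put
$$b=\delta^{-2\kappa_0},\qquad\gamma=\delta^4/b,\qquad\eta=\gamma\delta^3/b,\qquad\kappa=3(7+4\kappa_0),$$
so that $\delta^\kappa=\eta^3$. Fix $\pi$ with $k(\pi)\le k$ and $E(\pi)\le E\le\eta^3k$. The $x_i$ sum to zero and are positive only at misplaced nodes, so
$$\sum_i|x_i|\le2\sqrt{kE}\le\eta k. \tag{5}$$
Let $\mathcal D=\{i:|x_i|>c_0\}$. It has at most $E/c_0^2$ elements.

For each $i$, fix a $\delta^2$-net of the vectors of norm at most $\sqrt M$ supported on $N_i(\delta^2)$. The net does not depend on $\pi$, and can be chosen with at most $\exp(Cb\log(1/\delta))$ elements. By Lemma 4, it contains a vector $\tilde v_i$ such that $r_i=v_i-\tilde v_i$ has norm at most $2\delta^2$. Each node lies in at most $b$ of the balls, so $\sum_i\tilde v_i\tilde v_i^\top\preceq MbI$.

### B.1 The encoding procedure

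We construct $\pi'$ by placing nodes one at a time. Let $L$ be the set of placed nodes and $T$ the set of remaining ones. Some placed nodes will be marked as *corrected*. Define
$$H=\Omega-\gamma\sum_{l\text{ corrected}}\tilde v_l\tilde v_l^\top,\qquad H^+=H+2\gamma\sum_{l\text{ corrected}}r_lr_l^\top.$$
Since $\sum_lr_lr_l^\top\preceq4MbI$, at all times
$$\frac1{2M}I\preceq H\preceq MI,\qquad0\preceq H^+-H\preceq8M\delta^4I. \tag{6}$$

For $i\in T$, let $h_i$ be the restriction of $v_i$ to $T\setminus\{i\}$, and put
$$g_i=\big((H_{TT})^{-1}\big)_{ii},\qquad g_i^+=\big((H^+_{TT})^{-1}\big)_{ii}\le g_i.$$
Once $i$ is placed, these symbols denote the values just before its placement. The final $h_i$ are then those of Lemma 1.

A node $i\in T$ is called:

- *active* if $i\in\mathcal D$, or a parent of $i$ has been corrected, or $\|\Pi_L\xi_i^*\|>c_0$;
- *ready* if $T$ contains no node of $P_i\cap N_i(\eta)$;
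- *due* if it is active and either has never been tested, or a node of $N_i(\eta)$ has been placed since its last test.

An active node stays active until it is placed. A ready node has $\|h_i\|\le\eta$. The following two rules are repeated until $T$ is empty, with ties broken by the smallest index.

**Rule 1.** If some inactive node has all its parents in $L$, place it.

**Rule 2.** Otherwise, *test* a due node $i$.

1. If $g_i\le\sigma_i^2e^\eta$, place $i$.
2. If $g_i>\sigma_i^2e^\eta$ and $i$ is ready, place $i$ and call the test a *hint*.
3. In the remaining case, leave $i$ in $T$.

If the test places $i$ and $\|h_i\|^2>\delta$, mark $i$ as corrected immediately afterwards.

Let $m_a$, $m_c$ and $m_h$ count the nodes placed by Rule 2, the corrections and the hints.

### B.2 Analysis

**Step 1: the procedure terminates.** Let $i$ be the first node of $T$ in $\pi$, so that $P_i\subseteq L$. If $i$ is inactive, Lemma 2(b) shows that it is not misplaced, and Rule 1 applies.

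Suppose instead that $i$ is active. It is ready, readiness changes only when a node of $N_i(\eta)$ is placed, and a test always places a ready node. So $i$ is due.

Thus some rule always applies. Only active nodes are tested, each at most $\eta^{-\kappa_0}$ times.

**Step 2: Rule 1 never places a misplaced node.** Suppose that $i$ is the first misplaced node that it places. Let $j$ be the last parent of $i$ in $\pi$. Then $j$ was placed earlier. By Lemma 2(c), $j$ is misplaced or lies in $\mathcal D$, so it was placed by Rule 2. It was not corrected, because $i$ is inactive. Hence $\|h_j\|^2\le\delta$.

When $i$ is placed, $(v_j-h_j)^\top U$ lies in the span of the placed variables. It is within $\sqrt{M\delta}$ of $\xi_j$. Lemma 2(c) then gives
$$\|\Pi_L\xi_i^*\|\ge\frac{\beta/M-\sqrt{M\delta}}{1+\sqrt{M\delta}}>c_0.$$
So $i$ is active, a contradiction.

For a node placed by Rule 1, $v_i^*$ is supported on $L\cup\{i\}$. Lemma 2(a) therefore gives $\|h_i\|^2\le M|x_i|$. With (5),
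$$\sum_i\|h_i\|^2\le\delta m_a+Mm_c+M\eta k. \tag{7}$$

**Step 3: few nodes become active.** The first two conditions for activity account for at most $C(k+m_c)$ nodes. While $i\in T$, we have $\Pi_L\xi_i'=0$, so the third condition implies $\|\xi_i^*-\xi_i'\|>c_0$. By Lemma 1, the number of nodes for which this holds is at most
$$C\|V^*-V'\|_F^2\le Ck+C\sum_i\|h_i\|^2.$$
Insert (7) and absorb the term $C\delta m_a$. This gives
$$m_a\le C(k+m_c). \tag{8}$$

**Step 4: a bound on $g_i^+$.** We claim that
$$g_i^+\le\omega_i\big(1+2M\|h_i\|^2\big). \tag{9}$$
We have $\tilde v_l\tilde v_l^\top\preceq2v_lv_l^\top+2r_lr_l^\top$ and $\gamma\le1/4$. Node $i$ has not been corrected before its placement, so
$$H^+\succeq v_iv_i^\top+\tfrac12\sum_{l\ne i}v_lv_l^\top.$$
As $h_i$ is supported on $P_i$, we can write $h_i=\sum_{l\in P_i}z_lv_l$, where $\|z\|^2=h_i^\top\Sigma h_i\le M\|h_i\|^2$. For any $y$ supported on $T$,
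$$y_i/\sqrt{\omega_i}=v_i^\top y-\sum_{l\in P_i}z_l\,v_l^\top y.$$
The Cauchy–Schwarz inequality gives $y_i^2\le\omega_i(1+2\|z\|^2)\,y^\top H^+y$. Since $g_i^+$ is the maximum of $y_i^2/(y^\top H^+y)$ over such $y\ne0$, (9) follows.

**Step 5: two telescoping sums.** The quantity $\log\det H_{TT}$ starts at $-\sum_i\log\omega_i$ and ends at $0$. By Cramer's rule, placing $i$ adds $\log g_i$ to it.

When $l$ is corrected, the restriction $u$ of $\tilde v_l$ to $T$ has norm at least $\sqrt\delta-2\delta^2\ge\sqrt\delta/2$. The correction therefore adds
$$\log\big(1-\gamma u^\top(H_{TT})^{-1}u\big)\le-\gamma\delta/(4M).$$
Summing all the changes gives
$$\sum_i\log\frac{g_i}{\omega_i}\ge\frac{\gamma\delta}{4M}\,m_c. \tag{10}$$

The quantity $\log\det H^+_{TT}-\log\det H_{TT}$ starts and ends at $0$. Placing $i$ subtracts $\log(g_i/g_i^+)\ge0$ from it. For a correction, interpolate both matrices linearly, and let $r$ be the restriction of $r_l$ to $T$. The bounds (6) hold along the segment, so the derivative is
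$$2\gamma\,r^\top(H^+_{TT})^{-1}r+\gamma\,u^\top\big[(H_{TT})^{-1}-(H^+_{TT})^{-1}\big]u\le C\gamma\delta^4.$$
Hence
$$\sum_i\log\frac{g_i}{g_i^+}\le C\gamma\delta^4m_c. \tag{11}$$

**Step 6: corrections and hints are rare.** By the test criterion and (9),
$$\log\frac{g_i}{\omega_i}\le
\begin{cases}
\eta+|x_i| & \text{if Rule 2 places } i \text{ without a hint},\\
\eta/4+\log(g_i/g_i^+) & \text{if a hint places } i,\\
2M^2|x_i|+\log(g_i/g_i^+) & \text{if Rule 1 places } i.
\end{cases}$$
Sum over $i$ and use (5), (8), (10) and (11):
$$\gamma\delta\,m_c\le C\eta(k+m_c)+C\gamma\delta^4m_c.$$
Since $\eta=\gamma\delta^3/b$, we obtain
$$m_c\le C\delta^2k/b,\qquad m_a\le Ck. \tag{12}$$

At a hint, $g_i>\sigma_i^2e^\eta$, while (9) gives $g_i^+\le\sigma_i^2e^{x_i+\eta/4}$. So either $x_i>\eta/4$ or $\log(g_i/g_i^+)\ge\eta/2$. By (11) and (12),
$$m_h\le16E/\eta^2+C\gamma\delta^4m_c/\eta\le C\delta^3k. \tag{13}$$

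**Step 7: counting.** Lemma 1, (7) and (12) give $\|V-V'\|_F^2\le C\delta k$. Let $\mathcal N$ be the set of outputs $\pi'$ as $\pi$ varies. Given the model, a run can be replayed without knowing $\pi$ from three items.

- The set $\mathcal D$. There are at most $(p+1)^{E/c_0^2}$ choices.
- The serial numbers of the tests that were hints, and of those that led to corrections. There are at most $Ck\eta^{-\kappa_0}$ tests, and by (12) and (13) each list has at most $C\delta^2k$ members. The inequality $\sum_{j\le m}\binom Nj\le(eN/m)^m$ bounds the number of choices by $\exp(C\delta^2k\log(1/\delta))$.
- The net elements $\tilde v_l$ used in the corrections. By (12), there are at most $\exp(C\delta^2k\log(1/\delta))$ choices.

For small $\delta$, this gives $\log|\mathcal N|\le\delta k+CE\log p$. ∎

## Appendix C. Control of the Sampling Error

Put $\zeta=\sqrt{\log p/n}$ and $\widehat\Gamma=n^{-1}\sum_tY_tY_t^\top$, and suppose that $\zeta\le1$. With probability at least $1-C/p$, for all integers $1\le m\le\zeta^{-2}$ and all vectors $y$,
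$$|y^\top(\widehat\Gamma-\Gamma)y|\le C\zeta\sqrt m\,\big(\|y\|^2+\|y\|_1^2/m\big). \tag{14}$$
In particular, every entry of $\widehat\Gamma-\Gamma$ is at most $C\zeta$ in absolute value.

The derivation is standard. For a unit vector $y$, the vector $(y^\top Y_t)_{t\le n}$ is linear in the independent errors, and its covariance matrix is at most $(d+1)MI$. Apply the Hanson–Wright inequality (Rudelson and Vershynin, 2013) to truncations of the moving-average representation and pass to the limit. For $s>0$, this gives
$$\mathbb P\big(|y^\top(\widehat\Gamma-\Gamma)y|>C(\sqrt{s/n}+s/n)\big)\le2e^{-s}.$$
A union bound over supports and nets, with $s=Cm\log p$, bounds the form by $C\zeta\sqrt m$ on all $2m$-sparse unit vectors. Finally, a quadratic form bounded in absolute value by $\tau$ on these vectors is bounded by $27\tau(\|y\|^2+\|y\|_1^2/m)$ everywhere (Loh and Wainwright, 2012, supplement, Lemma 12).

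**Lemma 5.** *Take the setting of Theorem 1, with $C_1$ large and $c_1\le1$, and suppose that (14) holds. Then the quantities (4) satisfy $\Lambda_i\ge-C\mu$ for all $i$. Moreover, $\Lambda_i\ge0$ if $G_i=S_i$, and $\Lambda_i>0$ if $G_i\supsetneq S_i$.*

*Proof.* Write $\hat\ell(\theta)=(e_i-\theta)^\top\widehat\Gamma(e_i-\theta)$, and let $\ell$ be the same form with $\Gamma$. Then $f_i=\hat\ell+\mu\|\cdot\|_q$. Replacing row $i$ by zero preserves feasibility, so $f_i(\hat\theta_i)\le\widehat\Gamma_{ii}\le2M$. Hence $t=1+\|\hat\theta_i\|_q$ satisfies $t\zeta\le3M/C_1$.

Apply (14) to $y=e_i-\hat\theta_i$, with $m=t$ if $q=0$ and $m=\lceil t^2\rceil$ if $q=1$. In both cases, $|\hat\ell(\hat\theta_i)-\ell(\hat\theta_i)|\le C\zeta t\|y\|^2$. For large $C_1$, this implies $\|y\|^2/(2M)\le\hat\ell(\hat\theta_i)\le2M$. Thus $\hat\ell(\hat\theta_i)\ge\rho_i(G_i)-C\zeta t$. Also, $f_i^\circ\le\sigma_i^2+C\zeta+\mu\|\theta_i\|_q$. Therefore
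$$\Lambda_i\ge\mu\big(\|\hat\theta_i\|_q-\|\theta_i\|_q\big)-C\zeta\big(1+\|\hat\theta_i\|_q\big). \tag{15}$$
Since $\|\theta_i\|_q\le C$, we get $\Lambda_i\ge-C\mu$. If $G_i=S_i$, then $\rho_i(G_i)=\sigma_i^2$, and $\Lambda_i\ge0$ by the definition of $f_i^\circ$.

Now suppose that $G_i\supsetneq S:=S_i$. The right side of (15) is positive if $q=0$. It is also positive if $q=1$ and $\|\hat\theta_i\|_1>2\|\theta_i\|_1+1$. We may thus assume that $q=1$ and $\|\hat\theta_i\|_1\le C$.

Let $u\ne0$ be the part of $\hat\theta_i$ outside $S$. Let $u'$ be supported on $S$, with $u'_S=\Gamma_{SS}^{-1}(\Gamma u)_S$. Put $z=u-u'$ and $\theta'=\hat\theta_i-z$. Then $\theta'$ is supported in $S$, and $(\Gamma z)_S=0$. By (A4),
$$\|\hat\theta_i\|_1-\|\theta'\|_1\ge\|u\|_1-\|u'\|_1\ge\chi\|u\|_1.$$
The entrywise bound on $\widehat\Gamma-\Gamma$ gives
$$\begin{aligned}
\hat\ell(\hat\theta_i)-\hat\ell(\theta')&\ge z^\top\Gamma z-2z^\top\Gamma(e_i-\theta')-C\zeta\|u\|_1\\
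&=\ell(\theta_i+z)-\sigma_i^2-C\zeta\|u\|_1\\
&\ge\rho_i(G_i)-\sigma_i^2-C\zeta\|u\|_1.
\end{aligned}$$
The equality uses $(\Gamma z)_S=0$. The last step holds because $\theta_i+z$ is supported in $G_i$. Hence $\Lambda_i\ge(\chi\mu-C\zeta)\|u\|_1>0$. ∎

## Appendix D. Proof of Theorem 2

### D.1 A reversible chain

Put $a=1/50$, $a_1=2a^2/(1-a^2)$ and $a_2=a(1+a_1)$. Then $a_2^2=a^2+a_1^2$ and $a_1=a^2+aa_2$.

A *chain of length $K$* has variables $z_0$ and $u_l,u_l',z_l$ for $1\le l\le K$. The variable $z_0$ has no parents, and the other rows are
$$u_l\leftarrow az_{l-1},\qquad u_l'\leftarrow az_{l-1}-a_1u_l,\qquad z_l\leftarrow-au_l+au_l'.$$
In its *reversal*, $z_K$ has no parents, and the other rows are
$$u_l\leftarrow-az_l,\qquad u_l'\leftarrow az_l,\qquad z_{l-1}\leftarrow a_2u_l+au_l'.$$
The reversal is acyclic and uses $4K$ non-edges of the chain. Its $\ell_1$ norm is smaller by $a_1(1-a)K$.

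Comparing coefficients verifies the identity
$$\begin{aligned}
&(u-ax)^2+(u'-ax+a_1u)^2+(y+au-au')^2\\
&\quad=(u+ay)^2+(u'-ay)^2+(x-a_2u-au')^2+(1-2a^2)(y^2-x^2).
\end{aligned}$$
Sum it over $l$ with $(x,y)=(z_{l-1},z_l)$, and include the two parentless rows. For every observation, the sum of squared residuals of the reversal minus that of the chain equals
$$2a^2(z_K^2-z_0^2). \tag{16}$$
So the saving in the penalty grows with $K$, while the cost in the loss does not.

### D.2 The model

Take $B=0$ and standard Gaussian errors. The graph consists of disjoint chains, one separate edge of weight $\beta_0\le a_1$, and at least $p/2$ isolated nodes.

The absolute row and column sums of $A$ are at most $2a$. Those of $\Gamma-I$ are therefore at most $(1-2a)^{-2}-1<0.1$. Hence (A1)–(A4) hold with $M=2$, $\beta=\beta_0$ and $\chi=1/2$.

In the tiered design, we may assume that $w$ is large, since otherwise the range of $n$ is empty. Put the separate edge and one chain of length $K=\lfloor w/12\rfloor$ in the largest tier. The reversal of this chain is feasible.

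In the scattered design, take $\lceil\sqrt p\rceil$ chains of length $K=\lfloor\log p/(24\alpha)\rfloor$. They fit for large $p$ because $\alpha\ge p^{-1/3}$. Their reversals avoid $\mathcal F$ independently, each with probability
$$(1-\alpha)^{4K}\ge e^{-6\alpha K}\ge p^{-1/4}.$$
So some reversal is feasible with probability at least $1-\exp(-p^{1/4})$.

### D.3 Failure for every tuning

Fix an isolated node $i$. In the tiered design, take it from the last tier that contains one. With probability at least $1-C/p$, at least $p/8$ other isolated nodes $j$ have $(i,j)\notin\mathcal F$. Given the series of node $i$, their sample covariances $\widehat\Gamma_{ij}$ are independent $N(0,\widehat\Gamma_{ii}/n)$ variables. With probability at least $1-C/p$, one of them exceeds $\zeta/2$ in absolute value.

We work on the event that this holds, that (14) holds, and that some reversal is feasible. This event does not involve the tuning parameters. Suppose that, for some $\mu_A,\mu_B$, a global minimizer $\widehat\Theta$ has the true support.

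First, row $i$ is zero, and adding any one of the edges $j\to i$ above is feasible. Optimality forces $\mu_A\ge2|\widehat\Gamma_{ij}|$ for each of them. So $\mu_A\ge\zeta$.

Second, the separate edge is retained by a lasso regression with one regressor. This forces $\mu_A\le2(\beta_0+C\zeta)$. So $\mu_A\le4\beta_0$ when $n/\log p$ exceeds a sufficiently large constant.

Third, consider a chain whose reversal is feasible. Each of its rows has at most two nonzero entries. Changing a true row by a vector $y$ within its support changes the row's objective by at least
$$c\|y\|^2-(C\zeta+\mu_A)\|y\|_1\ge-C\mu_A^2.$$
On this chain, the objective of $\widehat\Theta$ is therefore at least that of $\Theta$ minus $CK\mu_A^2$, where $C$ does not depend on $\beta_0$. By (16), the objective of the reversal is at most that of $\Theta$ plus $1-a_1(1-a)K\mu_A$. Substituting the reversal into $\widehat\Theta$ preserves feasibility, so optimality gives
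$$K\mu_A\big(a_1(1-a)-C\mu_A\big)\le1.$$

Choose $\beta_0$ with $4C\beta_0\le a_1(1-a)/2$. Then $K\zeta\le K\mu_A\le2/(a_1(1-a))$. Since $K\asymp R_0$, this requires $n\ge c'R_0^2\log p$ for some $c'>0$. Taking $c<c'$ in the theorem gives a contradiction. ∎
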